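# Short Proofs of the Algebraic and Topological Limits of Unitary-Input Data Re-Uploading

Claude

*Autonomous unpublished manuscript*

## Abstract

A re-uploading circuit with unitary input alternates queries to $U\in\mathrm U(N)$ with trainable unitaries on the same space and returns one Born probability. For $N\ge2$, Yaghubi Rad and Dunjko identified three limits of this model. An output of depth $L\ge1$ has balanced degree exactly $L$. The coefficients reachable at a fixed positive depth form a nowhere dense semi-algebraic set. Finally, all depths together are not uniformly dense in the $[0,1]$-valued phase-invariant targets. We give short, complete proofs of all three statements. The first reduces to one Fourier coefficient on a circle of inputs. The second needs no dimension count. For the third, we restrict the input to complex reflections, where taking a power changes only one phase. This removes Hopf's theorem on the degree of the power map from the argument, leaving a rank-one equation and Stokes' theorem. It also shows that every positive-depth output attains both $0$ and $1$ on reflections alone.

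## Setting and model

With commuting encodings, the output of a data re-uploading circuit is a finite Fourier series, and its frequencies constrain what the circuit can express [2, 3]. Yaghubi Rad and Dunjko [1] ask what happens when the datum is an arbitrary unitary matrix. We use their model and keep the numbering of their three main theorems. Throughout, $N\ge2$ and $\mathbb T$ is the unit circle.

**Definition 1.** For $W=(W_0,\dots,W_L)\in\mathrm U(N)^{L+1}$ and any complex $N\times N$ matrix $X$, put
$$V_W(X)=W_LXW_{L-1}\cdots W_1XW_0 .$$
The depth-$L$ family $\mathcal H_L$ consists of the functions
$$f_{L,W}(U)=|\langle0|V_W(U)|0\rangle|^2,\qquad U\in\mathrm U(N),\tag{1}$$
and $\mathcal H_{\rm full}=\bigcup_{L\ge0}\mathcal H_L$.

These functions are *center-invariant*: $f(zU)=f(U)$ for $z\in\mathbb T$. Let $\mathcal F_L$ be the complex space of functions on $\mathrm U(N)$ spanned by products of $L$ entries of $U$ and $L$ entries of $\overline U$. The identity $\sum_{i,j}|U_{ij}|^2=N$ gives $\mathcal F_{L-1}\subseteq\mathcal F_L$. Members of $\mathcal F_L\setminus\mathcal F_{L-1}$ have *genuine balanced degree* $L$.

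The text of [1] states Theorems 2 and 3 without proofs and indicates a semi-algebraic dimension count for the latter. For Theorem 4 it deforms $V_W$ to $U\mapsto U^L$ and invokes the fact that this map has degree $L^N$. That is the method of Gerstenhaber and Rothaus [4] (see also [6]), and the degree formula is Hopf's theorem [5]. The usual proofs of that formula either compute the Jacobian at all roots of a generic unitary or use the cohomology ring of $\mathrm U(N)$. We keep the deformation but need neither computation. We do not reprove the surjectivity of $V_W$ onto $\mathrm U(N)$, which the theorem does not require.

Both families of inputs used below have precedents. Reading the extreme Fourier coefficients of a circuit as products of projections is familiar from quantum signal processing [7], and polynomial degree arguments for unitary queries appear in [8]. The parametrization of a punctured sphere by complex reflections underlies the classical cell structure of unitary groups and Stiefel manifolds [9, 10]. Our use of Stokes' theorem is the textbook integral form of the degree argument [11]. The contribution here is to show that these two families suffice.

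## Rigidity of the balanced degree

The relations $UU^\dagger=I$ can lower the apparent degree of a polynomial. They cannot change its Fourier coefficients along a circle in $\mathrm U(N)$, so it is enough to find one circle on which the highest frequency survives.

**Theorem 2.** *For $N\ge2$, $L\ge1$ and every $W\in\mathrm U(N)^{L+1}$, the function $f_{L,W}$ lies in $\mathcal F_L\setminus\mathcal F_{L-1}$.*

*Proof.* Expanding (1) gives $f_{L,W}\in\mathcal F_L$. On a rank-one input the amplitude factors:
$$p(u):=\langle0|V_W(|u\rangle\langle u|)|0\rangle
=\langle0|W_L|u\rangle\Big(\prod_{j=1}^{L-1}\langle u|W_j|u\rangle\Big)\langle u|W_0|0\rangle .$$
Each factor is a nonzero homogeneous polynomial in $(\operatorname{Re}u,\operatorname{Im}u)$. For a middle factor, this is seen by evaluating at an eigenvector of $W_j$. Hence $p$ is also a nonzero homogeneous polynomial, and $p(u)\ne0$ for almost every unit vector $u$. Each column of a Haar-random unitary is uniform on the sphere, so there are orthonormal vectors $u,v$ with $p(u)p(v)\ne0$.

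Set $P=|u\rangle\langle u|$ and $Q=|v\rangle\langle v|$, and consider the unitaries
$$U(z)=zP+z^{-1}Q+(I-P-Q),\qquad z\in\mathbb T .$$
In the amplitude, $z^L$ arises only by choosing $P$ in every query, and $z^{-L}$ only by choosing $Q$. Thus
$$\langle0|V_W(U(z))|0\rangle=p(u)z^L+\dots+p(v)z^{-L},$$
and the coefficient of $z^{2L}$ in $f_{L,W}(U(z))$ is $p(u)\overline{p(v)}\ne0$.

The entries of $U(z)$ and their conjugates have frequencies in $\{-1,0,1\}$. A member of $\mathcal F_{L-1}$ therefore has no frequency above $2L-2$ on this circle, so $f_{L,W}\notin\mathcal F_{L-1}$. $\square$

In particular, families of different depths are disjoint.

## Coefficient image at fixed depth

Fix any basis $\mathcal B=(\varphi_1,\dots,\varphi_D)$ of $\mathcal F_L$ and write $f_{L,W}=\sum_jc_j(W)\varphi_j$. As in [1], the coefficient image is
$$\mathcal C_{L,\mathcal B}=\{(\operatorname{Re}c_j(W),\operatorname{Im}c_j(W))_{j=1}^D: W\in\mathrm U(N)^{L+1}\}\subseteq\mathbb R^{2D}.$$
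We use the Tarski–Seidenberg theorem in the following form: the image of a semi-algebraic set under a real polynomial map is semi-algebraic [12, §2.2].

**Theorem 3 (Nowhere denseness).** *For $N\ge2$ and $L\ge1$, the set $\mathcal C_{L,\mathcal B}$ is compact and semi-algebraic. It has empty interior and is nowhere dense in $\mathbb R^{2D}$.*

*Proof.* Expand (1) in monomials in $U,\overline U$, and express each monomial in $\mathcal B$. This shows that each $c_j$ is a polynomial in the real and imaginary parts of the entries of $W$. The parameter space is a compact real algebraic set, so its image is compact and semi-algebraic.

Every $f_{L,W}$ is real-valued. The real-valued members of $\mathcal F_L\cong\mathbb R^{2D}$ form a real linear subspace, which is proper because it omits the constant function $i$. This subspace is closed, has empty interior and contains $\mathcal C_{L,\mathcal B}$. $\square$

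This proves the statement of [1]. For learning, one also wants nowhere denseness among the *real-valued* members of $\mathcal F_L$. Corollary 6 gives this stronger conclusion, again without counting dimensions.

## Obstruction at all depths

Neither result so far excludes approximation by circuits of growing depth. A single explicit target does.

**Theorem 4 (Non-universality).** *Let $N\ge2$. The $[0,1]$-valued center-invariant polynomial $g(U)=\frac23|U_{00}|^2$ satisfies*
$$\|f-g\|_\infty\ge\tfrac13\qquad\text{for all } f\in\mathcal H_{\rm full}.$$
*Hence $\mathcal H_{\rm full}$ is uniformly dense neither in the continuous nor in the polynomial $[0,1]$-valued center-invariant functions on $\mathrm U(N)$.*

Let $S$ be the unit sphere of $\mathbb C^N$, and identify $\mathbb{CP}^{N-1}$ with the set of rank-one orthogonal projections. Both $S$ and $M=\mathbb T\times\mathbb{CP}^{N-1}$ are closed, connected, orientable manifolds of dimension $2N-1$. Each $(z,P)\in M$ defines a unitary *complex reflection* $R(z,P)=I+(z-1)P$, which multiplies one line by $z$ and fixes its orthogonal complement. Consequently
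$$R(z,P)^L=R(z^L,P).\tag{2}$$

**Lemma 5 (Reflections reach every state).** *For $N\ge2$, $L\ge1$ and every $W\in\mathrm U(N)^{L+1}$, the map*
$$F_W:M\to S,\qquad F_W(z,P)=V_W(R(z,P))|0\rangle,$$
*is surjective. In particular, $f_{L,W}$ takes every value in $[0,1]$ on reflections.*

*Proof.* First consider one bare query, $h(z,P)=R(z,P)|0\rangle$. Let $y\in S'=S\setminus\{|0\rangle\}$, and put $d=y-|0\rangle\neq0$ and $y_0=\langle0|y\rangle\ne1$. The equation $h(z,P)=y$ reads $(z-1)P|0\rangle=d$. It forces $d$ into the range of $P$, so its unique solution is
$$P=\frac{|d\rangle\langle d|}{\|d\|^2},\qquad z=1+\frac{\|d\|^2}{\langle d|0\rangle}=\frac{1-y_0}{\overline{y_0}-1}\in\mathbb T .$$
These formulas are smooth in $y$. Thus $h$ is a diffeomorphism from $h^{-1}(S')$ onto the connected set $S'$. Orient $M$ and $S$ so that it preserves orientation.

Suppose $F_W$ is not surjective. Its image is compact, so it misses a nonempty open subset of $S'$. Choose a smooth $(2N-1)$-form $\omega$ on $S$, compactly supported in that subset, with $\int_S\omega=1$. Writing $\mathbf I=(I,\dots,I)$, we claim that
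$$0=\int_MF_W^*\omega\overset{\rm(a)}=\int_MF_{\mathbf I}^*\omega\overset{\rm(b)}=L\int_Mh^*\omega\overset{\rm(c)}=L .\tag{3}$$
The first equality holds because $F_W$ avoids the support of $\omega$.

(a) Write $W_j=e^{A_j}$ with $A_j$ skew-Hermitian. The layers $e^{tA_j}$ give a smooth homotopy $H:[0,1]\times M\to S$ from $F_{\mathbf I}$ to $F_W$. By Stokes' theorem, the two integrals differ by $\int_{[0,1]\times M}H^*(\mathrm d\omega)$. This vanishes because $\omega$ has top degree on $S$.

(b) By (2), $F_{\mathbf I}(z,P)=h(z^L,P)$. The map $(z,P)\mapsto(z^L,P)$ is an orientation-preserving $L$-fold covering of $M$, so it multiplies integrals by $L$.

(c) Changing variables by the diffeomorphism above gives $\int_Mh^*\omega=\int_S\omega=1$.

Equation (3) contradicts $L\ge1$, so $F_W$ is surjective. The last assertion follows from $f_{L,W}(R(z,P))=|\langle0|F_W(z,P)\rangle|^2$. $\square$

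*Proof of Theorem 4.* Since $N\ge2$, the range of $g$ is $[0,\frac23]$. An output of positive depth equals $1$ somewhere by Lemma 5, and there it exceeds $g$ by at least $\frac13$. An output of depth zero is constant, and every constant differs from $0$ or from $\frac23$ by at least $\frac13$. $\square$

The target has to be nonconstant, since $\mathcal H_0$ contains every constant in $[0,1]$.

We close with three consequences. The first is the real form of Theorem 3. The second recovers the closing claim of [1] about targets of prescribed degree. The third uses the additional information that the extreme values occur on reflections.

**Corollary 6.** *Let $N\ge2$.*

1. *For $L\ge1$, the family $\mathcal H_L$ is nowhere dense among the real-valued members of $\mathcal F_L$, and also among its $[0,1]$-valued members.*
2. *For every $k\ge1$, some $[0,1]$-valued polynomial of genuine balanced degree $k$ has uniform distance at least $\frac13$ from $\mathcal H_{\rm full}$.*
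3. *If $N\ge3$, the $[0,1]$-valued center-invariant polynomial $q(U)=(|U_{01}|^2-|U_{10}|^2)^2$ has uniform distance exactly $1$ from every positive-depth output.*

*Proof.* 1. The set $\mathcal H_L$ is compact by Theorem 3, hence closed in either ambient set. If $f\in\mathcal H_L$ and $0<\varepsilon<1$, then $(1-\varepsilon)f$ belongs to both ambient sets. It never equals $1$, so by Lemma 5 it is not in $\mathcal H_L$. Thus $f$ is not an interior point.

2. Take $\frac23f$ with $f\in\mathcal H_k$. It has genuine degree $k$ by Theorem 2 and range $[0,\frac23]$ by Lemma 5. The distance bound in Theorem 4 used only this range.

3. The projection $P$ is Hermitian, so every reflection satisfies $|R_{01}|=|R_{10}|$ and hence $q(R)=0$. Every positive-depth output equals $1$ at some reflection. The distance cannot exceed $1$, because both functions take values in $[0,1]$. $\square$
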